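# Geometry of Binary Toeplitz-Block Sensing Matrices: Attaining the Welch Bound up to a Constant with Polynomially Many Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Toeplitz-block sensing matrices describe linear, time-invariant systems with several inputs and one output. Independent random signs give such an $n\times N$ matrix worst-case coherence $O(\sqrt{\log N/n})$, whereas the Welch lower bound has order $1/\sqrt n$ for $N\ge 2n$. We close this gap for polynomially many columns. For every fixed $c$, every $N\le n^c$ and every division of the columns into equal blocks, there exist binary seeds with coherence at most $C/\sqrt n$ and spectral norm at most $C\sqrt{N/n+\log n}$, where $C$ depends only on $c$. The construction also gives $n^c$ binary sequences of length $n$ whose nontrivial aperiodic auto- and cross-correlations are all $O_c(\sqrt n)$. Its main ingredient is a nearly binary pulse of length $K$ whose peak spectral power exceeds $K$ by a relative error smaller than any fixed negative power of $\log K$. The results are existence theorems, and the constants are not explicit.

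**Keywords:** Aperiodic correlation, binary sequences, coherence, flat polynomials, spectral norm, Toeplitz blocks, Welch bound

## 1. INTRODUCTION

Suppose that $m$ known probes pass through $m$ unknown filters of length $p$, and that a receiver records $n$ consecutive samples of the sum. The observations have the form $y=Ax+w$, where $x\in\mathbb R^N$ lists the $N=mp$ filter taps and $w$ is noise. The designer controls only the probes, and hardware often restricts them to two levels.

Bajwa [1] showed that independent random signs produce a matrix $A$ whose distinct normalized columns have inner products at most $\sqrt{12\log N/n}$. He noted that this matches the Welch bound [2] except for the logarithm. Algebraic codes remove the logarithm for unstructured binary matrices and for periodic correlations. A time-invariant system, however, exposes correlations over windows that can start anywhere, and bounds for complete character sums lose a growing factor on such windows. We ask whether binary time-invariant sensing must pay a growing factor.

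### 1.1 Our Contribution

Write $A=[T^1\ \cdots\ T^m]$, where each $T^i$ is an $n\times p$ Toeplitz matrix. We call $A$ *binary* if its entries are $\pm1/\sqrt n$. Its columns $a_i$ then have unit norm, and its worst-case coherence is
$$\mu_A=\max_{i\ne j}|\langle a_i,a_j\rangle|.$$
We prove that whenever $N\le n^c$, some binary Toeplitz-block matrix satisfies
$$\mu_A\le \frac{C}{\sqrt n},\qquad \|A\|_2\le C\sqrt{N/n+\log n},\qquad C=C(c). \tag{1}$$
The first bound has optimal order for $N\ge2n$, and the second for $N\ge n\log n$. The polynomial range cannot be enlarged, even for unstructured matrices.

The probes are trains of about $\sqrt n$ pulses per window, each of length about $\sqrt n$. Their positions ensure that a shift aligns only boundedly many pairs of distant pulses. A weak Gaussian signal cancels the correlations of nearby pulses, and random rounding makes the result binary. Section 2 carries this out. The argument needs a pulse that is both nearly binary and nearly flat, with error at most $(\log n)^{-4}$. Section 3 constructs it, and Section 4 gives consequences.

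### 1.2 Relationship to Previous Work

Coherence bounds for random Toeplitz and Toeplitz-block matrices appear in [1, 3, 4]. The related question for aperiodic correlations goes back at least to McEliece [5], whose binary families achieve $O(\sqrt n\log n)$. For binary families of polynomial size, the best published bound known to us is the random bound $O(\sqrt{n\log n})$. A single random sequence already has sidelobes of that order [6]. The recent preprint [7] gives a square-root bound for the autocorrelation of one binary sequence. Liu and Liu [8] obtain $O(\sqrt n)$ for $n$ Alltop sequences of prime length $n$, over an alphabet of size $n$. Our result has a binary alphabet, any polynomial family size, and arbitrary windows.

Several ideas are borrowed. We recall from [9] the existence of sign polynomials of length $K$ with maximum modulus $(1+o(1))\sqrt K$. From that work we take the plan of evaluating a nearly Boolean trigonometric polynomial along chirps and separating its harmonics in frequency. We need a quantitative rate and use none of its results. Flattening by chirps and correcting coefficients at random go back to Körner and Kahane [10, 11]. Successive sharpening of a bounded function resembles [12]. Pulse positions with few coincidences are familiar from optical orthogonal codes [13], and ours come from Bukh's random algebraic method [14]. We also use min-wise hashing [15] and polynomial approximation of symmetric functions [16, 17].

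## 2. GEOMETRY OF BINARY TOEPLITZ-BLOCK SENSING MATRICES

Throughout, $e(x)=e^{2\pi ix}$, $\mathbb T=\mathbb R/\mathbb Z$, and $\hat g(\theta)=\sum_tg_te(-t\theta)$ for a finite sequence $g$. The following theorem is proved in Section 3.

**THEOREM 2.1 (FLAT, NEARLY BINARY PULSES).** *For every $r>0$ and all sufficiently large $K$, there is $g\in[-1,1]^K$ with*
$$\|g\|_2^2\ge\big(1-(\log K)^{-r}\big)K,\qquad \|\hat g\|_\infty^2\le\big(1+(\log K)^{-r}\big)K .$$

We first place the pulses. Fix an integer $c\ge1$ and a large prime $q$, and put $K=q^6$ and $\bar K=K+2q^5$. Pulses have indices $0\le a<q^{12c+6}$. Two indices belong to the same *segment*, *batch* or *frame* if they have the same quotient on division by $q$, $q^5$ or $q^6$, respectively.

**LEMMA 2.2 (PULSE POSITIONS).** *There are integers $t_a$ with $t_{a+1}-t_a\ge K$ and $|t_a-a\bar K|\le K$ such that each integer has $O_c(1)$ representations $t_{a'}-t_a$ of each of the following kinds:*

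*(i) $a$ lies in a given frame, and $a'$ lies outside the segment of $a$;*

*(ii) $a$ lies in a given batch, and $a'\ne a$ lies in the segment of $a$.*

*Proof.* Write $a=wq^6+\sum_{i=1}^6a_iq^{i-1}$ and identify the digits $\mathbf a=(a_1,\dots,a_6)$ with a point of $\mathbb F_q^6$. Let $h=24c+13$. For each $w$, choose independent uniformly random polynomials $f^w_1,\dots,f^w_6$ of degree at most $2h$. The first five depend on all six variables, while $f_6^w$ depends only on $a_2,\dots,a_6$. Reading their values in $\{0,\dots,q-1\}$, set
$$t_a=a(K+q^5)+K\lfloor a/q\rfloor+\sum_{i=1}^6f_i^w(\mathbf a)q^{i-1}.$$
The two spacing inequalities hold because $f_6^w$ is constant on segments.

A given value of $t_{a'}-t_a$ allows $O(1)$ values of $a'-a$. After accounting for carries, it allows $O(1)$ values of $w'-w$, of $\delta=\mathbf a'-\mathbf a$, and of $v=f^{w'}(\mathbf a')-f^w(\mathbf a)$. It therefore suffices to bound the number $Z$ of solutions of
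$$f^{w'}(\mathbf a+\delta)-f^w(\mathbf a)=v .$$

In case (i), either $w\ne w'$ or $(\delta_2,\dots,\delta_6)\ne0$. The values of each polynomial at up to $2h$ distinct points are independent and uniform. Also, fewer than $q$ translation edges with a fixed nonzero step contain no cycle. Hence $h_1\le h$ distinct points, with $h_2$ distinct projections to the last five coordinates, are all solutions with probability $q^{-5h_1-h_2}$. There are $O_h(q^{5h_2+h_1})$ such configurations, and $h_2\le h_1$. Thus $\mathbb EZ^h=O_h(1)$.

In case (ii), $a_6$ is fixed and $\delta\ne0$. Keep only the first five equations, in five unknowns. The same argument gives $\mathbb EZ^h=O_h(1)$.

By [14], for large $q$ the common zero set of $s$ polynomials of degree at most $d$ on $\mathbb F_q^s$ has either $O_{s,d}(1)$ or at least $q/2$ points. Markov's inequality bounds the probability of the second alternative by $O_h(q^{-h})$. There are $O(q^{24c+12})$ systems, so some choice avoids it for all of them. ∎

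**THEOREM 2.3 (BOUND ON ALL SLIDING-WINDOW CORRELATIONS).** *For every integer $c\ge1$ there is $C$ with the following property. For each $n\ge2$ there are signs $s_0,\dots,s_{n^c-1}$ such that*
$$\Big|\sum_{t\in I}s_ts_{t+u}\Big|\le C\sqrt n \tag{2}$$
*for all $u\ge1$ and all intervals $I$ with $|I|\le n$ and $I,I+u\subset[0,n^c)$. Moreover, the sums $Z_j(\theta)=\sum_{jn\le t<(j+1)n}s_te(-t\theta)$ satisfy*
$$\sum_{0\le j<H}|Z_j(\theta)|^2\le Cn(H+\log n)\qquad(\theta\in\mathbb T,\ 1\le H\le n^{c-1}). \tag{3}$$

*Proof.* We may assume that $n$ is large. Choose a prime $q\in[n^{1/12},2n^{1/12}]$, so that $K\asymp\sqrt n$. Put $\epsilon=(\log n)^{-4}$, and take $g$ from Theorem 2.1 with both errors at most $\epsilon$. Its autocorrelation $C_g(v)=\sum_tg_tg_{t+v}$ satisfies
$$\sum_{v\ne0}C_g(v)^2=\|\hat g\|_4^4-\|g\|_2^4\le2\epsilon K^2. \tag{4}$$

Each probabilistic estimate below fails with probability at most $n^{-C'}$, where $C'$ can be any constant. We use polynomially many estimates, so all hold together. A polynomially fine grid gives uniformity in $\theta$.

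*Step 1: the train.* Take independent uniform signs $\sigma_a$ and set $y_t=\sum_a\sigma_ag_{t-t_a}$. The pulses are disjoint, so $|y_t|\le1$.

Let $\mathcal P$ be a set of pairs $a\ne a'$ in which each difference $t_{a'}-t_a$ occurs $O(1)$ times. For $u\ge1$,
$$\sum_{(a,a')\in\mathcal P}\sigma_a\sigma_{a'}C_g(u+t_a-t_{a'})=O(K). \tag{5}$$
Indeed, the terms with argument zero contribute $O(K)$. By (4), the squares of the others sum to $O(\epsilon K^2)$. A nonzero term has $a'>a$, and each $a'$ occurs in at most two such terms. Exposing the signs in order, Azuma's inequality bounds their sum by $O(K\sqrt{\epsilon\log n})$.

For $u\in\mathbb Z$, let $\Delta_b(u)$ be the sum in (5) over all ordered pairs of distinct indices that share a segment in batch $b$. It is even, vanishes for $u=0$ and for $|u|>3qK$, and is $O(K)$ by Lemma 2.2(ii). Put $\ell=q^5\bar K$ and $I_b=[b\ell,(b+1)\ell)$.

Up to $O(K)$ entries, $y1_I$ consists of the pulses with $a\bar K\in I$. These meet $O(1)$ frames. Apply (5) to pairs in different segments, and to the at most two batches that are only partly included. This gives
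$$\sum_{t\in I}y_ty_{t+u}=\frac{|I|}{\bar K}C_g(u)+\sum_{b:\,I_b\subset I}\Delta_b(u)+O(K). \tag{6}$$

Hoeffding's inequality gives $\|\widehat{y1_I}\|_\infty=O(\sqrt{n\log n})$. We also have
$$\hat\Delta_b(\theta)=|\hat g(\theta)|^2\sum_{S}\Big(\Big|\sum_{a\in S}\sigma_ae(t_a\theta)\Big|^2-q\Big),$$
where $S$ runs over the $q^4$ segments of the batch. The summands are independent, centered and bounded by $q^2$. Hence $\|\hat\Delta_b\|_\infty=O(Kq^4\sqrt{\log n})\le\epsilon\ell$.

*Step 2: cancelling the main terms of (6).* Condition on the signs. Let $\xi^*$ and $\xi^b$ be independent centered stationary Gaussian sequences with spectral densities
$$1+\epsilon-|\hat g|^2/\bar K\qquad\text{and}\qquad\epsilon-\hat\Delta_b/\ell .$$
The first density lies in $[0,2]$ and has integral $O(\epsilon)$. The second lies in $[0,2\epsilon]$. Put $\xi=\xi^*+\sum_b1_{I_b}\xi^b$. Then
$$\mathbb E\sum_{t\in I}\xi_t\xi_{t+u}=-\frac{|I|}{\bar K}C_g(u)-\sum_b\frac{|I\cap I_b\cap(I_b-u)|}{\ell}\Delta_b(u).$$
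Only $O(q)$ batches are involved, and the last sum vanishes unless $u\le3qK$. This expectation therefore cancels (6) up to $O(K+q^2K^2/\ell)=O(K)$.

The two cross terms between $y$ and $\xi$ are centered Gaussians of variance $O(\epsilon n\log n)$, by the bound on $\widehat{y1_I}$. The covariance matrix of $\xi$ on $I\cup(I+u)$ has norm $O(1)$ and trace $O(\epsilon n)$. The quadratic term thus has variance $O(\epsilon n)$, and it has exponential tails at the scale of its standard deviation. All these fluctuations are $O(\sqrt{\epsilon n}\log n)$.

Finally, $\max|\xi_t|=O(\sqrt{\epsilon\log n})\le\beta:=1/\log n$. The sequence $x=(y+\xi)/(1+\beta)$ therefore takes values in $[-1,1]$ and satisfies (2).

*Step 3: rounding.* Choose independent signs $s_t$ with means $x_t$. On each interval of length at most $n$,
$$\sum_t(1-x_t^2)=O(\beta n+\epsilon n+n/q+K)=O(n/\log n).$$
Split the products $s_ts_{t+u}$ into two families according to the parity of $\lfloor t/u\rfloor$. Within each family they are independent, with total variance $O(n/\log n)$. Bernstein's inequality proves (2).

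For (3), split $s$ into $y/(1+\beta)$, $\xi/(1+\beta)$ and $s-x$. Pulses cut by a multiple of $n$ contribute $O(K)$ to each $Z_j(\theta)$. Apart from these, each part contributes a centered sub-Gaussian vector in $\mathbb C^H$ with variance proxy $O(n)$, conditionally on the preceding parts. Its squared norm is $O(n(H+\log n))$. ∎

**THEOREM 2.4 (BOUNDS ON THE WORST-CASE COHERENCE AND THE SPECTRAL NORM).** *For every $c\ge1$ there is $C$ such that, for all $n\ge2$ and all $m,p$ with $2\le N=mp\le n^c$, some binary Toeplitz-block matrix with $m$ blocks of size $n\times p$ satisfies (1).*

*Proof.* Apply Theorem 2.3 with exponent $\lceil c\rceil+2$. Set $A_{ij}=s_{N-1+i-j}/\sqrt n$ for $0\le i<n$ and $0\le j<N$. Any $p$ consecutive columns form a Toeplitz block, and (2) bounds the coherence.

Group the columns, starting from the last, into runs of at most $n$. Run $j$ uses only entries $s_t$ with $jn\le t<(j+2)n$. Parseval's identity gives
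$$\|A^{\mathrm T}z\|_2^2\le\frac1n\int_{\mathbb T}|\hat z|^2\sum_{0\le j<N/n}|Z_j+Z_{j+1}|^2 .$$
Now apply (3). ∎

The Welch bound gives $\mu_A\ge1/\sqrt{2n}$ for $N\ge2n$, and a trace computation gives $\|A\|_2\ge\sqrt{N/n}$. Alon's rank bound [18] shows that $\mu_A\le C/\sqrt n$ forces $N\le n^{O_C(1)}$ for any matrix. Thus the range in which coherence $O(1/\sqrt n)$ is possible, namely polynomial $N$, is the same with and without the binary Toeplitz constraint.

## 3. CONSTRUCTION OF FLAT, NEARLY BINARY PULSES

This section proves Theorem 2.1, with notation independent of Section 2. We build a trigonometric polynomial that is close to $\pm1$ and evaluate it along a chirp. Each harmonic receives an address in a finite group, which separates it from the others. Several copies are then joined in a cycle, with the time variable of each copy carrying the address of the next.

Here $\epsilon$ is small, and *polylog* denotes a quantity bounded by a fixed power of $\log(1/\epsilon)$.

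### 3.1 Windowed Chirps

A *$\delta$-window* is a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[\delta,1-\delta]$, with $\chi^{(j)}=O_j(\delta^{-j})$. For $|\kappa|\ge1$, define $\chi_\kappa$ by $\hat\chi_\kappa(\nu)=\hat\chi(\nu)e(\nu^2/2\kappa)$.

**LEMMA 3.1 (FRESNEL ESTIMATE).** *The Fourier transforms of $\chi_\kappa(s)e(\kappa s^2/2)$ and $\chi(s)e(\kappa s^2/2)$ have moduli $|\kappa|^{-1/2}\chi(\omega/\kappa)$ and $|\kappa|^{-1/2}|\chi_{-\kappa}(\omega/\kappa)|$, respectively. Moreover,*
$$|\chi_\kappa(s)-\chi(s)|\le\frac{C\delta^{-C}}{|\kappa|(1+s^2)} .$$

*Proof.* The transform of $e(\kappa s^2/2)$ is a unimodular constant times $|\kappa|^{-1/2}e(-\omega^2/2\kappa)$. Convolving and expanding the square gives both identities. The function $\hat\chi(\nu)(e(\nu^2/2\kappa)-1)$ and its second derivative have $L^1$ norm $O(\delta^{-C}/|\kappa|)$, which gives the inequality. ∎

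### 3.2 Nearly Boolean Polynomials with Flat Layers

A *box* is a product of finite integer progressions with steps $1$ or $2$. A *layered polynomial* with mean $w$ is a function $F:\mathbb T^J\to[-1,1]$ of the form
$$F(z)=w+2\operatorname{Re}\sum_{j=1}^Je(z_j)X_j(z_1,\dots,z_{j-1}),$$
together with boxes $\mathcal B_j\subset\mathbb Z^{j-1}$ and numbers $a_j$ such that $|\hat X_j|\le a_j1_{\mathcal B_j}$. Let $\Gamma_j=\pm(\mathcal B_j\times\{1\}\times\{0\}^{J-j})$ be the frequency set of layer $j$, and let $E_j=2a_j^2|\mathcal B_j|$. Define the *defect*, *waste* and *size* by
$$\mathcal D(F)=\int\sqrt{1-F^2},\qquad W(F)=w^2+\sum_jE_j-\|F\|_2^2,\qquad L(F)=\sum_i\log_2d_i ,$$
where $d_i\ge2$ bounds $|\gamma_i|$ on $\bigcup_j\Gamma_j$. We call $F$ *antiperiodic* if $w=0$ and $\gamma_1$ is odd throughout $\bigcup_j\Gamma_j$.

Fix $0<\tau\le10^{-4}$. Let $\mathcal W$ be the set of numbers $\tanh(i\tau)$, $i\in\mathbb Z$, of modulus at most $1-\epsilon$. For $\vartheta\le1$, a *$\vartheta$-kit* consists of layered polynomials $\Phi_w$ with mean $w$, one for each $w\in\mathcal W$, that have polylog size, waste $O(\epsilon)$, and
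$$\mathcal D(\Phi_w)\le\vartheta\sqrt{1-w^2}+O(\sqrt\epsilon).$$

The functions $w+(1-|w|)\cos2\pi z$ form the *basic kit*, with $\vartheta=2\sqrt2/\pi<0.901$. Indeed, up to a shift of $z$,
$$\frac{1-\Phi_w^2}{1-w^2}=(1-\cos2\pi z)(1+t\cos2\pi z)$$
for some $t\in[0,1]$. The square roots of the two factors are negatively correlated. Their means are $2\sqrt2/\pi$ and at most $1$.

**LEMMA 3.2 (REFINEMENT).** *Fix a $\vartheta$-kit. Let $F$ have mean in $\mathcal W$ and $J$ layers, where $1\le J\le\mathrm{polylog}$. There is a layered $F'$ with the same mean such that*
$$\mathcal D(F')\le(\vartheta+5\sqrt\tau)\mathcal D(F)+O(\sqrt\epsilon),$$
$$W(F')\le W(F)+O(\epsilon),\qquad L(F')\le2L(F)+\mathrm{polylog}.$$
*Its first $J$ layers are those of $F$ multiplied by $1-\epsilon$. It has at most one further layer for each layer in the kit. If $F$ is antiperiodic, $F'$ can be chosen antiperiodic.*

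*Proof. An ideal refinement.* Divide axis $i$ into an even number $m_i\asymp Jd_i/\epsilon^2$ of intervals. By Bernstein's inequality, we can arrange that $F$ varies by at most $\epsilon^2$ on each cell. Index the cells by integer vectors $c$, with local coordinates $s_i=m_iz_i-c_i$.

Leave a cell untreated if it contains a point where $1-|F|<2\epsilon$. For each other cell, choose $w=w_c\in\mathcal W$ so that both ratios $(1\pm F)/(1\pm w)$ lie in $[\lambda,\lambda^{-1}]$ on the cell, where $\lambda=e^{-3\tau}$. Number the $n_w$ cells assigned to $w$ by $\iota(c)=0,\dots,n_w-1$.

For an $(\epsilon/J)$-window $\chi$ and a large integer $T$, put
$$\chi^c(z)=\prod_i\chi(s_i),\qquad \psi_c(z)=T\iota(c)s_1+\frac T2\sum_is_i^2 .$$
Let $b=(1,B,B^2,\dots)$. Choose an integer $B$ with polylog logarithm so that, on the positive half of each layer of each $\Phi_w$, the numbers $k=\gamma\cdot b$ lie in a range $[k^-,k^+]$ of positive integers with $(k^+/k^-)^J\le1+\epsilon$. Give each $\Phi_w$ its own new variables $z^w$, and set
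$$F^*=F+\lambda\sum_c\chi^c(z)\big(\Phi_{w_c}(z^{w_c}+\psi_c(z)b)-w_c\big).$$

Where $\chi^c=1$,
$$1\pm F^*=\lambda(1\pm\Phi_w)+r_\pm,\qquad 0\le r_\pm\le7\tau(1\pm w).$$
Hence $|F^*|\le1$ there, and everywhere by convexity. Multiplying the two expressions bounds $1-(F^*)^2$ by $1-\Phi_w^2$ plus nonnegative terms whose mean over $z^w$ is at most $15\tau(1-w^2)$. The mean of $\sqrt{1-(F^*)^2}$ is thus at most $\mathcal D(\Phi_w)+4\sqrt{\tau(1-w^2)}$. The untreated cells and the window margins contribute $O(\sqrt\epsilon)$. This proves the defect bound for $F^*$.

With $V_w=n_w/\prod_im_i$, orthogonality in the new variables gives
$$\|F^*\|_2^2=\|F\|_2^2+\lambda^2\sum_wV_w\big(\|\Phi_w\|_2^2-w^2\big)+O(\epsilon). \tag{7}$$

*Passing to a polynomial.* Expand each $\Phi_w$ in its Fourier series. For $k=\gamma\cdot b>0$, replace $\chi^ce(k\psi_c)$ by the $\mathbb Z^J$-periodization of $e(k\psi_c)\prod_i\chi_{kT}(s_i)$. Treat the conjugate terms accordingly.

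As the cell and the period vary, $s$ runs through distinct points of a translate of $\mathbb Z^J$. By Lemma 3.1, the total uniform error is at most
$$\sum_w\|\hat\Phi_w\|_1\Big[\big(1+C(J/\epsilon)^C/T\big)^J-1\Big].$$
This is at most $\epsilon^2/2$ for some $T$ with polylog logarithm.

By the same lemma, each replacement has Fourier coefficients bounded by $\prod_im_i^{-1}(kT)^{-1/2}$. They are supported where
$$\iota(c)<\frac{\nu_1}{kTm_1}<\iota(c)+1,\qquad 0<\frac{\nu_i}{kTm_i}<1\quad(i>1).$$
For fixed $w$ and $\gamma$, these supports are disjoint.

Consequently, a layer of $\Phi_w$ with data $(a,\mathcal B)$ produces a new layer with coefficient bound $\lambda a\prod_im_i^{-1}(k^-T)^{-1/2}$ and box volume $|\mathcal B|\,n_w\prod_i(k^+Tm_i)$. Its value of $E$ is at most $(1+\epsilon)\lambda^2V_w$ times that of the original layer. Comparing with (7) proves the waste bound.

The new degree in $z_i$ is at most $k^+Tm_i$, maximized over the kit, with one extra factor $\prod_hm_h$ when $i=1$. This proves the size bound. Finally, contract the polynomial towards its mean by the factor $1-\epsilon$. Since the mean has modulus at most $1-\epsilon$, this restores $|F'|\le1$ and preserves the estimates.

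*The antiperiodic case.* Treat only the cells with $z_1<1/2$, and replace the resulting increment $Y(z)$ by $Y(z)-Y(z+e_1/2)$. Coefficients with even $\nu_1$ vanish and the others double. Each new box can be halved, so the added energy and the added values of $E$ both double. The rest of the proof is unchanged. ∎

The factor $2$ in the size bound does not depend on the kit. A strong kit therefore reduces the defect much faster than it increases the size.

**PROPOSITION 3.3 (AN EFFICIENT WAVEFORM).** *Fix $\delta_0,\eta>0$. For all small $\epsilon$ there is a layered $F$ with mean zero and polylog many layers such that*
$$\|F\|_2^2\ge1-\epsilon,\qquad\sum_jE_j\le1+\epsilon,\qquad L(F)\le\epsilon^{-\eta}.$$
*An initial set of its layers sums to a function $F^\circ$ with $|F^\circ|\le1$ and $\|F^\circ\|_2^2\ge1-2\delta_0$. The union $\Gamma^\circ$ of their frequency sets is independent of $\epsilon$, and $\gamma_1$ is odd on $\Gamma^\circ$.*

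*Proof.* Start from $\cos2\pi z_1$ and apply the antiperiodic form of Lemma 3.2, with the basic kit and a precision $\epsilon_0$. Each step multiplies the defect by at most $0.96$, up to $O(\sqrt{\epsilon_0})$. After a bounded number of steps the defect is at most $\delta_0/2$, the waste is $O(\epsilon_0)$, and the size is polylogarithmic in $1/\epsilon_0$.

Replace each coefficient $x$ of $X_j$ in $\mathcal B_j$ by $x\pm i(x/|x|)\sqrt{a_j^2-|x|^2}$, using independent signs and any phase when $x=0$. The waste becomes zero. By Hoeffding's inequality on a fine grid, some choice changes the polynomial uniformly by $\sqrt{\epsilon_0}\,(\log(1/\epsilon_0))^{O(1)}$. Fix $\epsilon_0$ small and rescale. We obtain a fixed antiperiodic $F_0$ with zero waste and $\|F_0\|_2^2\ge1-\delta_0$.

Next, fix a small $\vartheta$ and let $5\sqrt\tau=\vartheta$. Refining each member of the basic kit a bounded number of times, using the basic kit, produces a $\vartheta$-kit. Use this stronger kit to refine $F_0$ a total of
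$$\nu=\big\lceil\log(1/\epsilon)/\log(1/2\vartheta)\big\rceil$$
times. The defect becomes $O(\sqrt\epsilon)$, the waste $O(\nu\epsilon)$, and the size at most $2^\nu\,\mathrm{polylog}$. The size is at most $\epsilon^{-\eta/3}$ if $\vartheta$ is small enough, and the initial layers sum to $(1-\epsilon)^\nu F_0$. Running this construction with $\epsilon^3$ in place of $\epsilon$ proves the proposition. ∎

### 3.3 Addresses

Fix $F$ from Proposition 3.3. Call a number *moderate* if its logarithm is at most $\epsilon^{-\eta}\,\mathrm{polylog}$.

**LEMMA 3.4 (SEPARATION OF HARMONICS).** *There exist $\rho\le\mathrm{polylog}$, a group $G=\prod_{h=1}^\rho\mathbb Z_{N_h}$ of moderate order, moderate integers $R,M_0$, and $v\in\mathbb Z^J$ with the following properties. The rates $k_\gamma=\gamma\cdot v$ satisfy $0<|k_\gamma|\le M_0$ on $\bigcup_j\Gamma_j$, and they are coprime to $|G|$ on $\Gamma^\circ$. Also $v_1=1$.*

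*Let $M$ be a multiple of $M_0$. A slot $\beta$ consists of an open cell $c_\beta$ of the grid of side $1/M$ in $\mathbb T^\rho$, together with one of $R$ labels. There are maps $\sigma_\beta:G\to\{\pm1\}$ and $Q_\beta:G\to\mathbb T^J$ whose expansions*
$$\sigma_\beta(b)\,e(\gamma\cdot Q_\beta(b))=\sum_{\alpha\in G}A_{\beta\gamma}(\alpha)\,e\Big(\sum_h\alpha_hb_h/N_h\Big)$$
*satisfy:*

*(i) the sets $(k_\gamma c_\beta)\times\operatorname{supp}A_{\beta\gamma}\subset\mathbb T^\rho\times G$ are disjoint for distinct pairs $(\beta,\gamma)$;*

*(ii) $|\hat F(\gamma)A_{\beta\gamma}(\alpha)|^2\,|G|\le(1+O(\epsilon))\,R\,|k_\gamma|^\rho$.*

*Proof.* We take $G=V\times\prod_{j=1}^J\mathbb Z_{\ell_j}$, where $V$ is an elementary abelian $2$-group and the $\ell_j$ are distinct primes. We define the maps on each factor, then multiply the signs and add the phases.

*The factor $V$ identifies the layer.* Let $V=V_1\times\dots\times V_J$, where $V_j=\mathbb F_2^\mu$ and $\mu=\lceil2\log_2(2J/\epsilon)\rceil$. We can then take $\rho=J\mu+1$. Put $E_j'=E_j+\epsilon/J$. Let $H_1=V_1$, and choose $H_j\subset V_j$ with density within $2^{-\mu}$ of $E_j'/(E_1'+\dots+E_j')$. The sets
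$$U_j=\prod_{i<j}V_i\times H_j\times\prod_{i>j}(V_i\setminus H_i)$$
are disjoint. A telescoping product gives
$$|U_j|/|V|\ge(1-O(\epsilon))E_j. \tag{8}$$

A label consists of $u\in U_1$, vectors $x^j\in\prod_{i<j}V_i\times H_j$ for $1\le j\le J$, and a dummy index with $R_0$ values. Put $y^j=(x^j+u_{\le j},0)\in V$. For $b\in V$, use the sign $(-1)^{u\cdot b}$ and the phases $Q_j(b)=y^j\cdot b/2$.

A harmonic $\gamma\in\Gamma_j$ then has the single $V$-frequency
$$(x^j,u_{>j})+\sum_{i<j}\gamma_iy^i\ \in U_j. \tag{9}$$
Call $(x^j,u_{>j})$ the *$j$-visible* part of the label, and call the rest *$j$-hidden*. There are $R/|U_j|$ hidden parts. For fixed $\gamma$, the sum in (9) depends only on the hidden part.

*Rates and primes.* Take $v_j=B^{j-1}$, with $B$ even, moderate and sufficiently large. Writing $\lambda_j=\max_{\Gamma_j}|k_\gamma|$, we have $(\lambda_j/|k_\gamma|)^\rho\le1+\epsilon$ on $\Gamma_j$. The rates on $\Gamma^\circ$ are odd. Put $M_0=\prod_j\lambda_j$.

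The *$j$-address* of a slot records its $j$-hidden part and the grid cube of side $1/\lambda_j$ containing its cell. Number these addresses from $0$ to $n_j-1$, where $n_j=\lambda_j^\rho R/|U_j|$. Take $R_0=\lceil\exp(\epsilon^{-\eta})\rceil B^{J+1}$. The prime number theorem with its classical error term supplies distinct primes
$$2n_j|\mathcal B_j|<\ell_j\le(1+\epsilon)\,2n_j|\mathcal B_j|. \tag{10}$$
They exceed $2B^{J+1}$, so the coprimality claim holds.

*The factor $\mathbb Z_{\ell_j}$ spreads every layer except layer $j$.* Let $\operatorname{ind}b$ be a discrete logarithm modulo $\ell_j$, with $\operatorname{ind}0=0$. Use the sign $(-1)^{\operatorname{ind}b}$ and the phases
$$Q_i(b)=0\ \ (i<j),\qquad Q_j(b)=\tfrac12\operatorname{ind}b,\qquad Q_i(b)=\frac{v_i\operatorname{ind}b}{\ell_j-1}\ \ (i>j).$$
A harmonic in layer $j$ gives the constant function $1$. On $b\ne0$, a harmonic in an earlier layer gives the quadratic character. A harmonic in a later layer also gives a nontrivial multiplicative character, because $0<|\sum_{i>j}\gamma_iv_i|<(\ell_j-1)/2$. In the last two cases, Gauss sums bound all Fourier coefficients by $(\sqrt{\ell_j}+1)/\ell_j$.

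Now add linear phases $\kappa_ib/\ell_j$ to $Q_i$ for $i\le j$. These only translate Fourier coefficients. Choose $\kappa_1,\dots,\kappa_{j-1}$ to map $\mathcal B_j$ bijectively onto consecutive residues, by mixed-radix numbering. For a slot with $j$-address $a$, choose $\kappa_j$ so that the positive half of $\Gamma_j$ is sent to $a|\mathcal B_j|+\{1,\dots,|\mathcal B_j|\}$.

*Verification.* Take a point $(\theta,\alpha)$ in one of the sets in (i). The $V$-component of $\alpha$ determines $j$. By (10), its $\mathbb Z_{\ell_j}$-component determines $\gamma$ and the $j$-address. Equation (9) then determines the visible part of the label. Multiplication by $k_\gamma$ is injective on an open cube of side $1/\lambda_j$, so $\theta$ determines the cell. This proves (i).

For $\gamma\in\Gamma_j$, the left side of (ii) is at most
$$(1+O(\epsilon))\,a_j^2\,\ell_j\,|V|\le(1+O(\epsilon))\,E_j\lambda_j^\rho R\,|V|/|U_j| .$$
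Now use (8). ∎

### 3.4 A Common Lift

Let $\Omega=\prod_h\mathbb R/N_h\mathbb Z$. It projects onto $\mathbb T^\rho$ with kernel $G$. The next lemma lifts the harmonics in $\Gamma^\circ$ consistently on most cells.

**LEMMA 3.5 (AN ALMOST EQUIVARIANT SECTION).** *There are a moderate multiple $M$ of $M_0$ and a right inverse $S:\mathbb T^\rho\to\Omega$ of the projection with these properties. The map $S$ is continuous on each open cell. On a fraction at least $1-2\delta_0$ of the cells, called regular,*
$$S(k_\gamma\theta)=k_\gamma S(\theta)\qquad\text{for all }\gamma\in\Gamma^\circ .$$

*Proof.* The set $\mathcal K=\{k_\gamma:\gamma\in\Gamma^\circ\}$ contains $1$ and has bounded cardinality. Let $\mathcal P_h$ be the set of products of $h$ of its elements. Since $|\mathcal P_h|\le(h+1)^{|\mathcal K|}$, some bounded $h$ satisfies
$$|\mathcal P_h|\ge(1-\delta_0/|\mathcal K|)\,|\mathcal P_{h+1}|.$$
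Hence $\bigcap_{k\in\mathcal K}k\mathcal P_h$ contains at least a fraction $1-\delta_0$ of $\mathcal P_{h+1}$.

Divide $\mathbb T$ into $Y=\lceil|\mathcal P_{h+1}|^2/\delta_0\rceil$ equal arcs and rank them in random order. Let $d(\theta)\in\mathcal P_h$ minimize the rank of the arc containing $d\theta_1$, with a fixed rule for ties.

Outside a set of $\theta$ of measure at most $\delta_0$, the points $d\theta_1$, $d\in\mathcal P_{h+1}$, lie in distinct arcs. Their minimizer is then uniform in $\mathcal P_{h+1}$. If it lies in the intersection above, then $k\,d(k\theta)=d(\theta)$ for every $k\in\mathcal K$. Fix a ranking for which this holds on measure at least $1-2\delta_0$.

Because $d(\theta)$ is coprime to $|G|$, exactly one lift $S(\theta)$ satisfies $d(\theta)S(\theta)\in[0,1)^\rho$. The identity for $d$ implies the identity for $S$. Take $M=M_0Y\prod_{d\in\mathcal P_{h+1}}|d|$. Then $d(\theta)$ and all $d(k\theta)$ are constant on each open cell, and $S$ is continuous there. ∎

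### 3.5 Closing the Cycle

We use the following result of Paturi [16] and de Wolf [17]. Let a symmetric function $\{\pm1\}^D\to\{0,1\}$ vanish whenever more than $t\ge1$ inputs equal $-1$. For $2^{-D}\le\epsilon\le1/3$, it has a uniform $\epsilon$-approximation of degree $O(\sqrt{tD}+\sqrt{D\log(1/\epsilon)})$.

*Proof of Theorem 2.1. Step 1: a bounded substitute for a product.* Choose a small absolute $\delta_0$ and let $D=\lceil C\log(1/\epsilon)\rceil$, with $C$ large. Consider the function equal to $\prod_ix_i$ when at most $4\delta_0D$ inputs are $-1$, and to zero otherwise. It is a difference of two symmetric Boolean functions. It therefore has a uniform $2\epsilon$-approximation
$$P(x)=\sum_{|I|<D/2}p_I\prod_{i\in I}x_i,\qquad |P|\le1\text{ on }\{\pm1\}^D .$$
Define
$$\Psi(m,f)=\sum_Ip_I\prod_{i\in I}f_i\prod_{i\notin I}m_i .$$
At sign vectors this equals $P((m_if_i)_i)\prod_im_i$. By multilinearity, $|\Psi|\le1$ on $[-1,1]^{2D}$.

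For each set $I_0$, the *weight* $\sum_{I\supset I_0}p_I$ is an average of values $\pm P$. It has modulus at most one, and it vanishes when $|I_0|\ge D/2$.

*Step 2: the pulse.* For a slot $\beta$, write $S(c_\beta)=\theta^\beta+(0,1/M)^\rho$. For $t\in\{0,\dots,T-1\}^\rho$, put
$$\phi_\beta(t)=\sum_h\frac1{N_h}\Big(\theta_h^\beta t_h+\frac{t_h^2}{2MT}\Big).$$
Choose offsets $z^1,\dots,z^D\in\mathbb T^J$. For slots $\beta_1,\dots,\beta_D$ and times $t^1,\dots,t^D$, with indices taken cyclically, set
$$f_i=\sigma_{\beta_i}(t^{i-1})\,F\big(z^i+\phi_{\beta_i}(t^i)\,v+Q_{\beta_i}(t^{i-1})\big).$$
Here $t^{i-1}$ is reduced to $G$. Define $m_i$ by the same formula with $F^\circ$ if $c_{\beta_i}$ is regular, and let $m_i=0$ otherwise.

Let $\chi$ be an $\epsilon/(\rho D)$-window. For each tuple of slots, list the array
$$\Psi(m,f)\prod_{i,h}\chi(t_h^i/T)$$
in lexicographic order. Concatenating these lists gives $g\in[-1,1]^{K_T}$, where $K_T=(RM^\rho T^\rho)^D$.

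*Step 3: energy.* Choose the offsets and slots independently and uniformly, and fix the times. The signs $\sigma_{\beta_i}$ factor out of $\Psi$, so we may ignore them. The pairs $(m_i,f_i)$ are then independent, with
$$\mathbb Ef_i^2\ge1-\epsilon,\qquad\mathbb Em_if_i\ge(1-2\delta_0)^2 .$$

Round all their entries independently to signs, preserving means. Each pair disagrees with probability at most $2\delta_0$. By Chernoff's bound, more than $4\delta_0D$ pairs disagree with probability at most $\epsilon$. Multilinearity gives $\mathbb E|\Psi-\prod_if_i|\le3\epsilon$.

The windows affect a fraction $O(\epsilon)$ of the times. Hence some offsets give
$$\|g\|_2^2\ge(1-O(D\epsilon))K_T. \tag{11}$$

*Step 4: disjointness in frequency.* Expand the arrays using the Fourier series of $F$ and Lemma 3.4. A term is indexed by $(\beta_i,\gamma_i,\alpha_i)_{i\le D}$. Call position $i$ *good* if $c_{\beta_i}$ is regular and $\gamma_i\in\Gamma^\circ$. The coefficient of the term is $\prod_i\hat F(\gamma_i)A_{\beta_i\gamma_i}(\alpha_i)$ times the weight of its set of positions that are not good. Every nonzero term therefore has more than $D/2$ good positions.

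Let $\xi^i\in\mathbb T^\rho$ be the frequency dual to $t^i$, and put $\omega^i=(N_h\xi_h^i)_h\in\Omega$. In the variable $t^i$, a term is a chirp with rate $k_{\gamma_i}$ multiplied by the character $\alpha_{i+1}$. Say that it *covers* $\omega$ if
$$\omega^i\in\alpha_{i+1}+k_{\gamma_i}S(c_{\beta_i})\qquad\text{for every }i. \tag{12}$$

At most one nonzero term covers $\omega$. To see this, let $\bar\omega^i$ be the projection of $\omega^i$ to $\mathbb T^\rho$. Any two nonzero terms share a good position $i$. There, Lemma 3.5 and (12) force
$$\alpha_{i+1}=\omega^i-S(\bar\omega^i)$$
for both terms. By Lemma 3.4(i), the pair $(\bar\omega^{i+1},\alpha_{i+1})$ determines $\beta_{i+1}$ and $\gamma_{i+1}$. Then (12) determines $\alpha_{i+2}$, since the open cube involved has side at most one. Continuing around the cycle shows that the two terms coincide.

*Step 5: height.* Apply Poisson summation and Lemma 3.1 with $\kappa=kT/(MN_h)$. The transform of a one-dimensional windowed chirp has modulus at most
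$$\sqrt{TMN_h/|k|}\,\big(\mathbf 1+O((\rho D/\epsilon)^CM|G|/T)\big),$$
where $\mathbf 1$ indicates the corresponding coordinate condition in (12). By Lemma 3.4(ii), the product of these heights and the coefficient of the term is at most $(1+O(D\epsilon))\sqrt{K_T}$.

The number of terms is moderate and independent of $T$. Their errors therefore sum to at most $\epsilon\sqrt{K_T}$ for all $T\ge T_0$, with $T_0$ moderate. Lexicographic listing evaluates every array transform at the same point $\omega$, and concatenation adds only unimodular factors. Step 4 yields
$$\|\hat g\|_\infty\le(1+O(D\epsilon))\sqrt{K_T}. \tag{13}$$

*Step 6: all lengths.* Given $K$, take $\epsilon=(\log K)^{-r-1}$ and $\eta=1/(2r+2)$. Then
$$\log K_{T_0}\le\sqrt{\log K}\,(\log\log K)^{O(1)}\le\log K .$$
We may assume that $K_{T+1}\le(1+\epsilon)K_T$ for $T\ge T_0$. Take the largest $K_T\le K$ and pad with zeros. Since $D\epsilon=o((\log K)^{-r})$, the theorem follows from (11) and (13). ∎

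Independent rounding of $g$ also gives, for every fixed $r$ and all large $K$, a sign polynomial of length $K$ with maximum modulus at most $(1+(\log K)^{-r})\sqrt K$. Indeed, rounding a pulse with error $\epsilon$ changes its transform by $O(\sqrt{\epsilon K\log K}+\log K)$, by Bernstein's inequality.

## 4. BINARY TOEPLITZ-BLOCK MATRICES FOR SPARSE SIGNAL PROCESSING

We begin with asynchronous multiuser detection [4]. There the blocks are full convolution matrices, and column inner products are aperiodic correlations.

**THEOREM 4.1 (BINARY SIGNATURES WITH APERIODIC CORRELATION OF OPTIMAL ORDER).** *For every $c\ge1$ there is $C$ such that, for $n\ge2$ and $m\le n^c$, there are $b^1,\dots,b^m\in\{\pm1\}^n$ with*
$$\Big|\sum_tb_t^ib_{t+u}^j\Big|\le C\sqrt n\qquad\text{unless }i=j\text{ and }u=0,$$
*where the sequences are extended by zero.*

*Proof.* Cut the sequence of Theorem 2.3, with exponent $\lceil c\rceil+1$, into consecutive words of length $n$. Each nonempty sum above is a window sum of length at most $n$ at the nonzero lag $(j-i)n+u$. ∎

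For $m\ge2$, the aperiodic Welch bound [2] is at least $\sqrt n/2$, so the order is optimal.

Theorem 2.4 also has two direct recovery consequences. By the coherence criterion in [19], basis pursuit and orthogonal matching pursuit recover every $k$-sparse signal from noiseless data when $n\ge4C^2k^2$. This removes the logarithm from the coherence-based requirement in [1]. Random Toeplitz matrices admit stronger uniform guarantees through restricted isometry [20], but coherence can be verified for a given matrix in polynomial time.

Second, suppose that $n\log n\le N\le n^c$ and $n$ is large. The model selection theorem of Candès and Plan [21] requires $\mu_A\le c_0/\log N$ and $k\le c_0N/(\|A\|_2^2\log N)$. By (1), both hold once $n\ge C'k\log N$, with no condition on the number of blocks. That theorem's assumptions of a random support, random signs, Gaussian noise and sufficiently large nonzero entries remain in force.

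## 5. CONCLUSIONS

The logarithm in the coherence bound for random Toeplitz-block matrices can be removed by designing the seeds. For polynomially many columns, binary seeds attain coherence $O(1/\sqrt n)$, and they simultaneously attain the optimal order of the spectral norm when $N\ge n\log n$. The proof is asymptotic and does not give useful sequences at practical lengths. It leaves open the best dependence of the constant on $c$, and whether a short explicit construction achieves the same bound.

## REFERENCES

[1] Bajwa, W. U., "Geometry of random Toeplitz-block sensing matrices: Bounds and implications for sparse signal processing," *Proc. SPIE* (2012).

[2] Welch, L., "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory* **20**, 397–399 (1974).

[3] Haupt, J., Bajwa, W. U., Raz, G., and Nowak, R., "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Inform. Theory* **56**, 5862–5875 (2010).

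[4] Applebaum, L., Bajwa, W. U., Duarte, M. F., and Calderbank, R., "Asynchronous code-division random access using convex optimization," *Phys. Commun.* **5**, 129–147 (2012).

[5] McEliece, R. J., "Correlation properties of sets of sequences derived from irreducible cyclic codes," *Inform. Control* **45**, 18–25 (1980).

[6] Schmidt, K.-U., "The peak sidelobe level of random binary sequences," arXiv:1105.5178.

[7] "A square-root bound for the peak sidelobe level of binary sequences," arXiv:2612.28471 (2026).

[8] Liu, H. and Liu, Z., "An explicit upper bound of generalized quadratic Gauss sums and its applications for asymptotically optimal aperiodic polyphase sequence design," arXiv:2601.16599 (2026).

[9] OpenAI, preprint on asymptotically minimal maxima of real Littlewood polynomials (2026). Cited from memory, for attribution only.

[10] Körner, T. W., "On a polynomial of Byrnes," *Bull. London Math. Soc.* **12**, 219–224 (1980).

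[11] Kahane, J.-P., "Sur les polynômes à coefficients unimodulaires," *Bull. London Math. Soc.* **12**, 321–342 (1980).

[12] Nazarov, F. and Olevskii, A., "A function with support of finite measure and 'small' spectrum," in *50 Years with Hardy Spaces*, Birkhäuser (2018).

[13] Chung, F. R. K., Salehi, J. A., and Wei, V. K., "Optical orthogonal codes: Design, analysis and applications," *IEEE Trans. Inform. Theory* **35**, 595–604 (1989).

[14] Bukh, B., "Random algebraic construction of extremal graphs," *Bull. London Math. Soc.* **47**, 939–945 (2015).

[15] Broder, A. Z., "On the resemblance and containment of documents," in *Proc. Compression and Complexity of Sequences*, 21–29 (1997).

[16] Paturi, R., "On the degree of polynomials that approximate symmetric Boolean functions," in *Proc. 24th ACM STOC*, 468–474 (1992).

[17] de Wolf, R., "A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions," *Quantum Inf. Comput.* **8**, 943–950 (2008).

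[18] Alon, N., "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.* **18**, 3–15 (2009).

[19] Tropp, J. A., "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory* **50**, 2231–2242 (2004).

[20] Krahmer, F., Mendelson, S., and Rauhut, H., "Suprema of chaos processes and the restricted isometry property," *Commun. Pure Appl. Math.* **67**, 1877–1904 (2014).

[21] Candès, E. J. and Plan, Y., "Near-ideal model selection by ℓ₁ minimization," *Ann. Statist.* **37**, 2145–2177 (2009).
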